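# How Many Sybil Attackers Can a Fusion Center Withstand? Exact Limits of Hypothesis Testing with Noisy Fingerprints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many physical malicious robots a Fusion Center (FC) can withstand in one-shot binary hypothesis testing when each of them may spoof an unlimited number of identities. The FC receives one noisy fingerprint comparison for each pair of identities. With $L$ legitimate robots and perfect authentication, the critical number of attackers is $\delta L$, where $\delta$ is one minus the sum of a legitimate robot's two error probabilities. For comparisons of fixed quality, with Kullback–Leibler divergence $D$, we prove that the critical number is asymptotically $(1+\sqrt2)\,\delta DL/\log L$. For accurate binary comparisons with false match probability $q$, we prove a cube law: spoofing gains the attacker nothing if $L\ll q^{-3}$, and provably helps if $L\gg q^{-3}$. Beyond that point the critical number descends an explicit staircase. Per-robot trust values already fail to expose a robot with two identities when $L\gg q^{-1}$, so over a polynomial range the FC can neutralize attackers that it cannot identify. The first law also holds for raw Gaussian fingerprints, whose comparisons are dependent, when the number of identities is $O(L)$.

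## I. Introduction

Consider a team of robots that report to a *Fusion Center* (FC) whether an event, such as congestion on a road, has occurred. In a Sybil attack [1], a malicious robot sends many reports under different identities, so that a few devices can outvote the team. Physical defenses rely on the fact that messages from one transmitter have similar wireless fingerprints [2], [3].

Without such information, sufficiently many false reports make the two hypotheses indistinguishable [4], [5]. Cavorsi et al. [6] showed that a one-shot *trust value* for each identity lets the FC decide well even against a malicious majority. They optimize a rule that first discards suspicious identities and then tests, and they give a generalized likelihood ratio test. Their extended version [7] adds exponential error bounds and a critical proportion for the first rule. Crowd vetting [8] improves trust values by sharing them.

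These analyses take informative, independent trust values as given, and they count the attacker in identities. In the experiment of [6], however, trust values are computed by comparing fingerprints with one another. Their quality therefore depends on the size of the network and on the attack. Moreover, identities are free, while physical robots are not. *We ask how many physical attackers any decision rule can withstand, given the comparisons themselves and no limit on the number of identities.*

For comparisons of fixed quality, the answer is $(1+\sqrt2)\delta DL/\log L$ (Theorem 1). Below this number the error probability vanishes, and above it no rule asymptotically beats guessing from the prior. The optimal rule removes the large groups of identities that it can find. It then corrects the vote for the groups that it cannot find, using an estimate of how many pairs of identities share a transmitter.

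For accurate comparisons with false match probability $q$, the FC does as well as with perfect authentication up to $L\approx q^{-3}$, and no further (Theorem 2). The rule runs in polynomial time. Trust values stop exposing a duplicated identity at $L\approx q^{-1}$ (Proposition 1). Theorem 3 shows that the constant of Theorem 1 does not depend on the comparisons being independent. To our knowledge, these are the first matching upper and lower bounds for fingerprint-based Sybil defense.

Several of our tools come from elsewhere. Independent pairwise similarities are a standard model in clustering [9], and removing clusters from the largest down appears in [10]. The size $2\log L/D$ is the recovery threshold for a single hidden community [11]. Detection of a planted matching is studied in [12], and low-degree barriers to counting communities in [13]. We also use signed subgraph counts [14], replacement of planted sets one at a time [15], resampling of vertices [16], and the duality between polynomial estimators and moment matching [17], [18].

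## II. Problem Formulation

The event is $\Xi\in\{0,1\}$, with fixed positive prior probabilities. We write $\mathcal H_0,\mathcal H_1$ for the two hypotheses.

**Definition 1 (Legitimate robot).** Each of $L$ legitimate robots sends one bit under one identity. Given $\Xi$, these bits are i.i.d. with mean $\mu_\Xi$, where $\mu_0=P_{\rm FA}$ and $\mu_1=1-P_{\rm MD}$. The probabilities $P_{\rm FA},P_{\rm MD}\in(0,1/2)$ are fixed. We set $\delta=\mu_1-\mu_0$.

**Definition 2 (Malicious robot).** Each of at most $K$ malicious robots uses any finite number of identities and sends an arbitrary bit under each. These robots may collude and randomize. They know $\Xi$ and the legitimate bits, and they choose the order in which all $N$ identities are listed.

The identities of one physical robot form a *group*. A pair of identities from different groups is a *cross pair*.

**Definition 3 (Similarity value).** After the messages are sent, the FC observes a value $\alpha_e$ in a finite set $\mathcal A$ for each pair $e$ of identities.

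**Assumption 1.** Given the groups and the reports, the $\alpha_e$ are independent. Their law is $P$ within a group and $Q$ on cross pairs, where $P\ne Q$ and $Q$ has full support. The FC knows $L,P,Q,P_{\rm FA}$ and $P_{\rm MD}$.

We write $\ell=P/Q$ and $D=\mathbb E_P\log\ell$, with natural logarithms. Section III-E replaces Assumption 1 by a model of the fingerprints themselves.

### A. The objective of the FC

Let $P_e^*(L,K)$ be the infimum over decision rules of the worst error probability over attacks. We say that $K$ robots *blind* the FC if $P_e^*(L,K)\to\min_h\Pr(\Xi=h)$ as $L\to\infty$. We write $K^*\sim K_L$ if, for every $\varepsilon\in(0,1)$, we have $P_e^*(L,(1-\varepsilon)K_L)\to0$ while $(1+\varepsilon)K_L$ robots blind the FC. With perfect authentication, $K^*\sim\delta L$.

**Problem 1.** Find the critical number $K^*$ and a rule that attains it.

**Problem 2.** Find how accurate the comparisons must be to give $K^*\sim\delta L$.

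Below, "w.h.p." means with probability $1-o(1)$, uniformly over attacks. Implicit constants may depend on fixed parameters. When analyzing a rule, we condition on the groups and the reports. We twice use the fact that a set of $t$ identities meeting $j$ groups has at least

$$\binom t2-\binom{t-j+1}2=\frac{(j-1)(2t-j)}2\ \ge\ \frac{(j-1)t}{2}\tag{1}$$

cross pairs.

## III. Approach

Both problems are governed by an integer $r$: the largest group size at which the FC learns little beyond the numbers of identities and of within-group pairs. We first derive a rule and an attack that match for a given $r$. We then determine $r$ in each setting.

### A. Weighting Physical Robots

For $r\ge2$, define

$$c_r=\min_{s\in\{1,\dots,r-1\}}\frac{r(r-1)+s(s-1)}{rs(r-s)},\qquad \beta_r=\frac{rc_r+1}{r(r-1)}.\tag{2}$$

To a robot that sends $a$ zeros and $b$ ones, assign the weight

$$f_r(a,b)=c_r(b-a)-\beta_r\,[\,b(b-1)-a(a-1)\,].$$

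**Lemma 1.** *We have $|f_r(a,b)|\le1$ whenever $a+b\le r$. Also $c_2=c_3=1$, and $c_r<1$ for $r\ge4$. As $r\to\infty$, we have $rc_r\to2(1+\sqrt2)$ and $\beta_r=O(r^{-2})$, and the minimizer in (2) satisfies $s/r\to\sqrt2-1$.*

*Proof.* Let $g(m)=c_rm-\beta_rm(m-1)$. This function is concave, with $g(0)=0$ and $g(r)=-1$, so $g\ge-1$ on $[0,r]$. For an integer $1\le s<r$, the inequality $g(s)\le1$ rearranges to the statement that $c_r$ is at most the $s$-th term of (2). The first claim follows because $f_r(a,b)=\frac{b-a}{a+b}\,g(a+b)$ for $a+b>0$.

The term $s=1$ of (2) equals $1$, and the term $s=2$ is below $1$ exactly when $r\ge4$. Finally, $rc_r\to\min_{0<x<1}\frac{1+x^2}{x(1-x)}$. This minimum is $2(1+\sqrt2)$, attained only at $x=\sqrt2-1$. ∎

**Lemma 2.** *Suppose that the FC retains all but $o(L)$ legitimate identities, and that robot $g$ has $a_g$ retained zeros and $b_g$ retained ones. Suppose that w.h.p. the FC computes*

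$$S=\sum_g f(a_g,b_g)+o(cL),$$

*where $f(0,0)=0$, $f(0,1)=-f(1,0)=c>0$, and all $|f(a_g,b_g)|\le1$. If $K\le(1-\varepsilon)c\delta L$, then deciding $\mathcal H_1$ exactly when $S>cL(\mu_0+\mu_1-1)$ has vanishing error probability.*

*Proof.* W.h.p. the legitimate robots contribute $cL(2\mu_\Xi-1)+o(cL)$. The main term lies on the correct side of the threshold, at distance $c\delta L$. The malicious robots contribute at most $K$ in absolute value. ∎

### B. An Attack with Matched Pair Counts

Fix $2\le r=O(\log L)$, let $s$ attain the minimum in (2), and set

$$\pi=\frac{s(s-1)}{r(r-1)},\qquad J=\left\lceil\frac{\delta L(r-1)}{s(r-s)}\right\rceil .$$

Then $J\le L$ for large $L$, and

$$\binom s2=\pi\binom r2,\qquad (s-\pi r)J=\delta L+O(r),\qquad (1+\pi)J=c_r\delta L+O(1).\tag{3}$$

Thus $J$ groups of size $s$ contain as many pairs as $\pi J$ groups of size $r$, but about $\delta L$ more identities.

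Let $\Lambda_t$ be the likelihood ratio, on the data of $t$ identities, of "one group" against "$t$ different groups". Let $\Pr_t$ denote the law under the former. Put $\zeta=\min(P_{\rm FA},P_{\rm MD})/3$. For thresholds $\tau_t>0$, define

$$\Psi=L\sum_{t=3}^r r^t\left[\left(\frac{\tau_t\,t^t}{(\zeta L)^t}\right)^{1/2}+2^t\,{\Pr}_t(\Lambda_t>\tau_t)\right].\tag{4}$$

**Lemma 3.** *Consider $n\ge sJ+2\zeta L$ identities. Let $\mathbb M$ be the law of their data when $J$ uniformly random disjoint $s$-sets are groups and all other identities are singletons. Define $\mathbb M'$ likewise with $\mathrm{Bin}(J,\pi)$ sets of size $r$, and arbitrarily if these do not fit. Then $\mathrm{TV}(\mathbb M,\mathbb M')\le\Psi+o(1)$.*

The proof is in Appendix A. It covers both Assumption 1 and the model of Section III-E.

**Lemma 4.** *If $\Psi\to0$ for some choice of the $\tau_t$, then $c_r\delta L+O(L^{2/3})$ robots blind the FC. The attack needs to know only $\Xi$.*

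*Proof.* Let $\omega=\lfloor L^{2/3}\rfloor$. Draw independently $B\sim\mathrm{Bin}(J,\pi)$ and $Z_0,Z_1$ uniform on $\{\omega,\dots,2\omega\}$. Under $\mathcal H_h$, the attack is as follows.

- $J$ robots each send the false bit $1-h$ under $s$ identities.
- $B$ robots each send the true bit $h$ under $r$ identities.
- $Z_{1-h}$ robots send the false bit once, and $Z_h+\lfloor\pi rJ\rfloor-rB$ robots send the true bit once.

The identities are listed in uniformly random order. If $|\lfloor\pi rJ\rfloor-rB|>\omega$, the robots stay silent instead. By Hoeffding's inequality this has probability $o(1)$, and we ignore it. By (3), the attack uses $c_r\delta L+O(L^{2/3})$ robots.

Let $U\sim\mathrm{Bin}(L,\mu_h)$ be the number of legitimate ones, and let $N_y$ be the number of identities reporting $y$. Then

$$\begin{aligned}
\mathcal H_0:&\quad N_0=L-U+\lfloor\pi rJ\rfloor+Z_0, &N_1&=U+sJ+Z_1,\\
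\mathcal H_1:&\quad N_0=L-U+sJ+Z_0, &N_1&=U+\lfloor\pi rJ\rfloor+Z_1.
\end{aligned}$$

These counts do not involve $B$. By (3), their means under the two hypotheses differ by $O(r)$. Since $U$ has standard deviation $O(\sqrt L)$ and is independent of $(Z_0,Z_1)$, the two laws of $(N_0,N_1)$ are at total variation distance $O(\sqrt L/\omega)=o(1)$.

W.h.p. $N_1\ge sJ+2\zeta L$ under $\mathcal H_0$, and $N_0\ge sJ+2\zeta L$ under $\mathcal H_1$. Hence both bounds hold w.h.p. under both hypotheses.

Given $(N_0,N_1)$, the arrangement of the reports is uniform, and no group sends both bits. The data of the identities reporting $1-h$ have law $\mathbb M$. Independently, the data of those reporting $h$ have law $\mathbb M'$. Changing $h$ only exchanges these two laws. By Lemma 3, the FC's observations under the two hypotheses are at total variation distance $o(1)$. ∎

The largest malicious groups in this attack report the *truth*. They make the legitimate votes look like the product of spoofing.

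### C. Similarity Values of Fixed Quality

The FC first removes very large groups exactly, which eliminates any dependence on $N$. Let $V_m$ be the union of the groups of size at most $m$.

**Lemma 5.** *Let $K\le L$. Suppose that the FC sees a graph on the identities with independent edges, of known probability $p$ within groups and $q$ on cross pairs, where $p-q\ge\Delta$ for a fixed $\Delta>0$. There are an integer $M=O(\log L)$ and an algorithm, running in time $N^{O(M)}$, that w.h.p. outputs exactly $V_{M-1}$. If $\max(q,1-p)\le L^{-\nu}$ for a fixed $\nu>0$, one can take $M=O(1)$.*

The proof is in Appendix B. Next, the FC trims the remaining groups to the critical size. For pair scores $z_e$, write $z(T)=\sum_{e\subset T}z_e$.

**Lemma 6.** *Let $K\le L$, and let $V$ be a fixed set of $O(L)$ identities with at most $(\log L)^{5/4}$ from each group. Fix $\lambda>0$, let $D'=\Theta(1)$ be positive, and put $k=\lceil2(1+\lambda)\log L/D'\rceil$. Assume the following.*

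*(i) For each $T\subset V$ inside one group, $\left|z(T)-D'\binom{|T|}2\right|\le|T|k^{3/4}$ except with probability $e^{-\Omega(k^{3/2})}$.*

*(ii) For each $k$-set $T\subset V$, the sum $z_\times(T)$ of the scores of its cross pairs satisfies $\mathbb Ee^{z_\times(T)}\le2$.*

*Call a $k$-set dense if $z(T)\ge D'\binom k2-k^{7/4}$, and delete dense sets from $V$ until none remains. Then w.h.p. every group retains fewer than $k$ identities, and only $o(L)$ legitimate identities are deleted.*

*Proof.* There are $e^{O(k^{5/4})}$ sets of the kind in (i), so w.h.p. the bound in (i) holds for all of them. Every $k$-subset of a group is then dense, which gives the first claim.

Put $M=(\log L)^{5/4}$. At most $(2L)^j(jM)^k\le L^je^{O(k\log k)}$ sets of size $k$ meet exactly $j$ groups. By (ii), Markov's inequality and a union bound, w.h.p. all such sets, for all $j\le k$, satisfy $z_\times(T)\le j\log L+k^{3/2}$.

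Let $T$ be dense, meet $j$ groups, and have $x$ cross pairs. Applying (i) to each part of $T$ gives $D'x\le j\log L+3k^{7/4}$. By (1), $D'x\ge(1+\lambda)(j-1)\log L$. Hence $j=O(k^{3/4})$.

Each legitimate identity is its own group, so $T$ contains $O(k^{3/4})$ of them. Since $O(L/k)$ sets are deleted, the second claim follows. ∎

Let $w(\alpha)=(\ell(\alpha)-1)/(\mathbb E_P\ell-1)$. This function has mean $1$ under $P$ and mean $0$ under $Q$.

**Algorithm 1** (parameter $\lambda\in(0,1)$).

1. Reserve each pair independently with probability $\lambda$. Set $z_e=0$ on reserved pairs and $z_e=\log\ell(\alpha_e)$ on the others.
2. Apply Lemma 5 to the graph $\{e:z_e>0\}$.
3. Apply Lemma 6 to the output, with $D'=(1-\lambda)D$. Let $R_y$ be the set of retained identities that report $y$.
4. Compute $H_y=\lambda^{-1}\sum w(\alpha_e)$, where the sum is over reserved pairs in $R_y$.
5. Apply the test of Lemma 2, with $c=c_k$, to
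$$S=c_k(|R_1|-|R_0|)-2\beta_k(H_1-H_0).\tag{5}$$

**Theorem 1.** *Let $P\neq Q$ be fixed and have full support. With no limit on the number of identities,*

$$K^*\sim(1+\sqrt2)\,\frac{\delta DL}{\log L}.$$

*For each $\varepsilon$, Algorithm 1 with sufficiently small $\lambda$ withstands $1-\varepsilon$ times this number, in time $N^{O(\log L)}$.*

*Proof.* *Achievability.* Let $K$ be at most $1-\varepsilon$ times the stated value. The graph in step 2 has edge probabilities $(1-\lambda)P(\ell>1)>(1-\lambda)Q(\ell>1)$. So w.h.p. step 2 returns the fixed set $V=V_{M-1}$, whose size is at most $L+KM=O(L)$.

We apply Lemma 6 to this fixed set. Condition (i) is Hoeffding's inequality. Condition (ii) holds because $\mathbb Ee^{z_e}=1$ on cross pairs. The union bound used for (i) also shows that, w.h.p., every $T\subset V$ inside one group has $\lambda\binom{|T|}2\pm|T|k^{3/4}$ reserved pairs.

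Now condition on which pairs are reserved and on all unreserved values. This fixes $R_0$ and $R_1$, while the reserved values remain independent with their original laws. On the events above, $H_1$ has conditional mean $\sum_g\binom{b_g}2+O(Kk^{7/4})$ and conditional variance $O(L^2)$. The same holds for $H_0$ with $a_g$ in place of $b_g$.

Since $\beta_k=O(k^{-2})$ and $K=O(L/k)$, Chebyshev's inequality gives, w.h.p.,

$$S=\sum_g f_k(a_g,b_g)+o(L/k).$$

Every robot has $a_g+b_g<k$. Moreover,

$$c_k\sim\frac{1-\lambda}{1+\lambda}\cdot\frac{(1+\sqrt2)D}{\log L}.$$

For small $\lambda$, Lemmas 1 and 2 show that the error probability vanishes.

*Converse.* Fix a small $\lambda>0$. Take $r=\lfloor2(1-\lambda)\log L/D\rfloor$ and $\log\tau_t=D\binom t2+tr^{3/4}$. Hoeffding's inequality gives

$${\Pr}_t(\Lambda_t>\tau_t)\le e^{-\Omega(r^{3/2})},\qquad 3\le t\le r.\tag{6}$$

The tail terms of (4) therefore total at most $Lr(2r)^re^{-\Omega(r^{3/2})}=o(1)$.

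For the other terms, uniformly in $t$,

$$r^t\left(\frac{\tau_tt^t}{(\zeta L)^t}\right)^{1/2}\le L^{-\frac t2\left[1-(1-\lambda)t/r-o(1)\right]}.$$

If $3\le t\le r/10$, the bracket is at least $0.9-o(1)$. If $t>r/10$, it is at least $\lambda-o(1)$ and $t\to\infty$. In both cases the right side is at most $L^{-5/4}$ for large $L$. Hence $\Psi\to0$.

By Lemma 4, the FC is blinded by $(1+o(1))c_r\delta L$ robots. By Lemma 1, this is asymptotically $(1-\lambda)^{-1}$ times the stated value. ∎

### D. Accurate Similarity Values and the Cube Law

Let $\mathcal A=\{0,1\}$, with $Q(1)=q$ and $P(1)=p$ depending on $L$. Assume that $1-p\le L^{-\nu}$ for a fixed $\nu>0$. Define

$$\gamma_t=\frac{2(t-2)}{t(t-1)},\qquad\text{so that}\qquad L^{t-2}q^{\binom t2}=(qL^{\gamma_t})^{\binom t2}.$$

Then $\gamma_3=\gamma_4=1/3$, and $\gamma_t$ decreases strictly for $t\ge4$. We write $x\ll y$ for $x/y\to0$.

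**Theorem 2.** *With no limit on the number of identities, the following hold.*

*(a) If $Lq^3\to0$, then $K^*\sim\delta L$.*

*(b) If $L^{-\gamma_r}\ll q\ll L^{-\gamma_{r+1}}$ for a fixed $r\ge4$, then $K^*\sim c_r\delta L$.*

*(c) Whenever $Lq^3\to\infty$, $(7/8+o(1))\delta L$ robots blind the FC.*

*The rules in (a) and (b) run in time polynomial in $N$.*

*Proof.* In case (a), put $r=2$. In case (c), put $r=4$, for which $c_4=7/8$.

*Converse.* We have $\ell\le1/q$. With $\tau_t=q^{-\binom t2}$, the tail terms of (4) vanish, and

$$\Psi=O\Big(\sum_{t=3}^r\big(L^{t-2}q^{\binom t2}\big)^{-1/2}\Big)\to0.$$

In case (a) this sum is empty. Lemma 4 gives all three converse statements.

*Achievability in (a) and (b).* By Lemma 5, the FC w.h.p. finds $V=V_{M-1}$ for a constant $M$. It suffices to analyze a statistic on this fixed set.

Let $f=f_r$ on $\{a+b\le r\}$ and $f=0$ elsewhere. Newton's formula gives

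$$f(a,b)=\sum_{i,j\ge0}\phi_{ij}\binom ai\binom bj,$$

where $\phi_{ij}$ is the finite difference of $f$ of order $(i,j)$ at the origin. We have $\phi_{00}=0$. Since $f$ is quadratic on $\{a+b\le r\}$, we also have $\phi_{ij}=0$ for $3\le i+j\le r$.

For a set $T$ with $i$ zeros and $j$ ones, write $\phi_T=\phi_{ij}$. The FC computes

$$S=\sum_{T\subset V,\ |T|<M}\phi_TW_T,\qquad W_T=\prod_{e\subset T}\frac{\alpha_e-q}{p-q}.$$

Call $T$ *pure* if it lies inside one group, and *mixed* otherwise. Then $\mathbb EW_T$ is $1$ for pure $T$ and $0$ for mixed $T$. Hence $\mathbb ES=\sum_gf(a_g,b_g)$.

The pure terms of one group have a bounded sum, and these sums are independent across groups. Their total variance is $O(L)$.

A mixed term is uncorrelated with every pure term, because it contains a centered cross pair. Two distinct mixed terms are also uncorrelated. Indeed, we may assume that some $x$ lies in $T\setminus T'$. Then $x$ belongs to a cross pair of $T$, and this pair is absent from $T'$.

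There are $O(L^j)$ sets of size $t<M$ that meet $j\ge2$ groups. By (1), each has $\mathbb EW_T^2=O(q^{(j-1)(2t-j)/2})$. Their contribution to $\mathrm{Var}(S)/L^2$ is therefore

$$O\big(L^{j-2}q^{(j-1)(2t-j)/2}\big).$$

The logarithm of the expression in parentheses is convex in $j$. So the expression is at most the larger of its values at $j=2$ and $j=t$, which are $q^{t-1}$ and $L^{t-2}q^{\binom t2}$. The only sizes of mixed sets in $S$ are $t=2$ and $t>r$, and for these both values tend to zero.

Thus $\mathrm{Var}(S)=o(L^2)$, and Lemmas 1 and 2 apply with $c=c_r$. ∎

The exponent $3$ can be read off the triangles. Groups of three identities contribute order $L$ to the centered triangle count, while false matches contribute noise of order $(Lq)^{3/2}$. Losing this count alone would cost nothing, since $c_3=1$. But the count for groups of four is lost at the same point, and $c_4<1$.

### E. Raw Fingerprints

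Comparisons computed from the same fingerprints are dependent. We now let the FC observe the fingerprints themselves.

**Assumption 2** (replacing Assumption 1). Identity $i$ of robot $g$ arrives with the fingerprint

$$X_i=\sqrt\rho\,\theta_g+\sqrt{1-\rho}\,\xi_i\in\mathbb R^d.$$

All $\theta_g$ and $\xi_i$ are independent standard Gaussian vectors, independent of the attack and the reports. The known parameters satisfy $d\ge(\log L)^7$ and $d\rho^2=2D$ for a fixed $D>0$.

The divergence between a within-group pair of fingerprints and a cross pair is $-\frac d2\log(1-\rho^2)=D+o(1)$, so $D$ keeps its meaning. Put $h=\lceil(\log L)^{9/8}\rceil$, and note that $h^3\rho\to0$.

**Lemma 7.** *Let $A$ be a set of pairs among $t\le h$ identities. Let $Z_A=\rho\sum_{\{i,j\}\in A}\langle X_i,X_j\rangle$, with inner products taken over a block of $d'\le d$ coordinates. Then $\mathbb EZ_A$ is $d'\rho^2$ times the number of within-group pairs in $A$, and*

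$$\log\mathbb Ee^{u(Z_A-\mathbb EZ_A)}=\tfrac12u^2d'\rho^2|A|+o(1)\qquad\text{for }|u|t\le h,\tag{7}$$

$$\Pr(|Z_A-\mathbb EZ_A|\ge ty)\le3e^{-\Omega(y^2)}\qquad\text{for }0\le y\le h.\tag{8}$$

*Proof.* The mean is immediate. Identify $A$ with its adjacency matrix. Each coordinate has covariance $\Sigma=I+\rho G$ across identities, where $G$ is the adjacency matrix of the within-group pairs. The left side of (7) equals

$$\frac{d'}2\sum_{m\ge2}\frac{(u\rho)^m}m\operatorname{tr}\big((A\Sigma)^m\big).$$

Here $\operatorname{tr}((A\Sigma)^2)=2|A|+O(t^3\rho)$, and $|\operatorname{tr}((A\Sigma)^m)|\le(2t)^m$. The total error in (7) is therefore $O(h^3\rho)$. Chernoff's bound with $|u|=\min(1,1/D)\,y/t$ gives (8). ∎

**Theorem 3.** *Under Assumption 2, restrict attacks to $N\le C_0L$ for any fixed $C_0\ge4$. Then $K^*\sim(1+\sqrt2)\delta DL/\log L$.*

*Proof.* *Achievability.* Split the coordinates into three blocks, of sizes $d_1=d_3=\lfloor\lambda d\rfloor$ and $d_2=d-2d_1$. The blocks are independent.

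On the first block, let $Z(T)$ be $Z_A$ for the set $A$ of all pairs in $T$. Put $\sigma=d_1\rho^2$ and $y=h(\log L)^{-1/20}$. Since $y^2\gg h\log N$, (8) shows that w.h.p. $|Z(T)-\mathbb EZ(T)|\le hy$ for every $h$-set $T$.

Delete $h$-sets with $Z(T)\ge\sigma\binom h2-hy$ until none remains. No group then retains $h$ identities. A deleted set has at most $2hy/\sigma$ cross pairs, so it has $O(y)=o(h)$ legitimate members. In total, $o(N)=o(L)$ legitimate identities are deleted.

On the second block, apply Lemma 6 to the remaining identities, with $D'=d_2\rho^2/2$ and $z_{ij}=\rho\langle X_i,X_j\rangle-D'$. Condition (i) follows from (8), and condition (ii) follows from (7) with $u=1$.

On the third block, let $H_0$ and $H_1$ be the sums of $\langle X_i,X_j\rangle/(\rho d_3)$ over the pairs in $R_0$ and in $R_1$. Given the first two blocks, their means are exactly $\sum_g\binom{a_g}2$ and $\sum_g\binom{b_g}2$. The retained identities have covariance $\Sigma$ with $\|\Sigma\|\le1+k\rho$, so the variances are $O(\|\Sigma\|^2N^2/(\rho^2d_3))=O(L^2)$. The statistic (5) now succeeds as in Theorem 1, because $D'\to(1-2\lambda)D$.

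*Converse.* Use the same $r$ and $\tau_t$ as in Theorem 1. Let $\Sigma$ be the covariance for a single group of size $t$. Under $\Pr_t$, write each coordinate as $\Sigma^{1/2}$ times a standard Gaussian vector. This gives

$$\log\Lambda_t=-\frac d2\log\det\Sigma+\rho\sum_{i<j}\langle\xi_i',\xi_j'\rangle,$$

with independent standard Gaussian vectors $\xi'_i$. The first term is $D\binom t2+O(t^3\rho)$. Applying (8) to the second term gives (6). Hence $\Psi\to0$ as before.

By Lemma 1, the attack uses $(1+(1+\sqrt2)\delta+o(1))L<4L$ identities, so it is allowed. ∎

## IV. Comparison with Trust Values

A trust value for identity $i$ is a function of the FC's observations. It is useful only if its law depends on whether $i$ is legitimate. We show that this dependence can vanish while the FC is still fully resilient.

**Proposition 1.** *In the model of Section III-D, fix $m\ge2$ with $Lq^{m/2}\to\infty$. Suppose that each of $K\ge1$ malicious robots sends the bit $1$ under $m$ identities, and that the order is uniformly random. Condition on a report vector with at least $mK+\zeta L$ ones, and let identity $i$ report $1$. Then the law of all similarity values given that $i$ is legitimate, and their law given that $i$ is malicious, are at total variation distance $o(1)$.*

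*Proof.* Condition on $K-1$ malicious groups that avoid $i$. They have the same law in the two cases. The last group $T$ is a uniform $m$-subset of a pool of at least $\zeta L$ identities, conditioned either to avoid $i$ or to contain it.

In either case, an independent copy $T'$ satisfies $\Pr(|T\cap T'|=t)=O(L^{-(t-1)})$. Compare the values on the pool with i.i.d. values from $Q$. Since $\mathbb E_Q\ell^2\le1/q$, the $\chi^2$-divergence is at most

$$\mathbb E\,q^{-\binom{|T\cap T'|}2}-1=O\Big(\sum_{t=2}^m(Lq^{t/2})^{-(t-1)}\Big)=o(1).$$

Both laws are thus close to the same law. ∎

Table I evaluates Theorem 2 and Proposition 1 for $q=L^{-\gamma}$. In the second row, an attacker can use five identities without affecting any of their trust values asymptotically. Yet it cannot lower the critical number at all.

**Table I. Resilience when the false match probability is $L^{-\gamma}$**

| Range of $\gamma$ | Group sizes hidden from trust values (Prop. 1) | Limit of $K^*/(\delta L)$ |
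|---|---|---|
| $(2/5,\,1)$ | at least up to 2 | $1$ |
| $(1/3,\,2/5)$ | up to 5 | $1$ |
| $(3/10,\,1/3)$ | up to 6 | $7/8$ |
| $(4/15,\,3/10)$ | at least up to 6 | $11/15$ |
| $(1/4,\,4/15)$ | up to 7 | $2/3$ |

Pair counts also matter for comparisons of fixed quality. Trimming followed by a plain vote guarantees resilience against about $\delta L/k$ robots. The correction in (5) multiplies this guarantee by $2(1+\sqrt2)\approx4.83$, and Theorem 1 shows that no further gain is possible.

## V. Conclusion

We found the critical number of physical attackers for fingerprint-based hypothesis testing under a Sybil attack. The optimal rules estimate the total effect of spoofing without identifying every spoofed identity. The optimal attacks hide a false majority by matching pair counts.

The results are asymptotic. The rules need the similarity laws to be known exactly, and they assume that attackers cannot alter or observe their fingerprints. The impossibility results hold all the more when these assumptions fail. We have not determined the behavior at the steps $q=\Theta(L^{-\gamma_r})$, or whether the limits in Theorems 1 and 3 can be reached in polynomial time.

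## Appendix

### A. Proof of Lemma 3

If $s=1$, the two laws coincide, so let $s\ge2$. Regard the groups as $J$ slots. Under $\mathbb M$, every slot has size $s$. Under $\mathbb M'$, each slot independently has size $r$ with probability $\pi$ and is empty otherwise. We change the slots one at a time.

For one step, condition on the sizes and positions of all other slots. Each has mean size at most $s$. By Hoeffding's inequality, they cover at most $sJ+\zeta L$ identities, except with probability $e^{-\Omega(L/r^2)}$. These exceptions total $o(1)$ over all steps. Otherwise the uncovered identities form a pool $W$ with $|W|\ge\zeta L$. The changing slot is a uniform subset of $W$ of its size, and only the data inside $W$ are affected.

All norms below refer to the product law under which $W$ consists of singletons. For $T\subset W$, let $\Lambda_T$ be the density when $T$ is a group. It depends only on the data inside $T$, and it equals $1$ if $|T|\le1$.

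Let $E_i$ integrate out the variables that involve identity $i$. These are the values $\alpha_e$ with $i\in e$, or the fingerprint $X_i$. The $E_i$ are commuting orthogonal projections and $L^1$ contractions, and $E_i\Lambda_T=\Lambda_{T\setminus\{i\}}$. Set

$$\Pi_T=\prod_{i\in T}(I-E_i),\qquad F_t=\binom{|W|}t^{-1}\sum_{|T|=t}\Pi_T\Lambda_T .$$

Möbius inversion gives $\Lambda_T=\sum_{T'\subset T}\Pi_{T'}\Lambda_{T'}$. A uniformly placed group of size $m$ therefore has density $\sum_t\binom mtF_t$, where $F_0=1$ and $F_1=0$.

In the difference between the two versions of the slot, the constant terms cancel, and the terms $t=2$ cancel by (3). The difference is

$$\sum_{t=3}^r\left[\binom st-\pi\binom rt\right]F_t,\tag{9}$$

and each bracket is at most $r^t$ in absolute value.

To bound $F_t$, split $\Lambda_T=u_T+v_T$, where $u_T=\Lambda_T\mathbf 1\{\Lambda_T\le\tau_t\}$. Then

$$\|\Pi_Tu_T\|_2^2\le\|u_T\|_2^2\le\tau_t,\qquad\|\Pi_Tv_T\|_1\le2^t\,{\Pr}_t(\Lambda_t>\tau_t).$$

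The functions $\Pi_Tu_T$ for distinct $t$-sets are orthogonal. Indeed, if $i\in T\setminus T'$, then $E_i$ annihilates $\Pi_Tu_T$ and fixes $\Pi_{T'}u_{T'}$. Consequently,

$$\|F_t\|_1\le\left(\tau_t\Big/\binom{|W|}t\right)^{1/2}+2^t\,{\Pr}_t(\Lambda_t>\tau_t).$$

Use $\binom{|W|}t\ge(\zeta L/t)^t$ in (9), and sum over the $J\le L$ steps. ∎

### B. Proof of Lemma 5

Put $\eta=\Delta^2/12$. Choose $\kappa$ so that every sum $X$ of at most $u$ edge indicators satisfies

$$\Pr(|X-\mathbb EX|\ge\eta u/2)\le2e^{-\kappa u}.$$

Hoeffding's inequality allows $\kappa=\eta^2/2$. If $\max(q,1-p)\le L^{-\nu}$, then for large $L$ such a deviation requires at least $\eta u/4$ indicators to take their unlikely value. This has probability at most $2^uL^{-\nu\eta u/4}$, so $\kappa=\nu\eta\log L/5$ is allowed.

Let $b=\lceil4\log L/\kappa\rceil$ and $M=\lceil C(1+\log L/\kappa)\rceil$. Take the constant $C$ large, so that in particular $b\le\eta M$ and $M\ge4/\eta$.

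*The algorithm.* Start with the set $V$ of all identities. Write $\deg(x,T)$ for the number of neighbors of $x$ in $T$, and let

$$\Gamma(T)=\{x\in V:\deg(x,T)\ge(p+q)|T|/2\}.$$

The *candidates* are the sets $\Gamma(\Gamma(T))$ for $b$-subsets $T$ of $V$. A set $S$ is *cohesive* if $|S|\ge M$ and $\deg(x,S)\ge(p-\eta)|S|$ for all $x\in S$. While a cohesive candidate exists, delete a largest one from $V$. This takes time $N^{O(M)}$.

*Three events.* There are at most $2L$ groups, so $|V_m|\le2Lm$ regardless of $N$. In each group $G$ of size at least $M$, fix a $b$-subset $T_G$. W.h.p. the following all hold.

(A) For every $s\ge M$, every $s$-subset $S$ of $V_s$ spans at most $\eta s^2/2$ edges more than its mean. The failure probability is at most $\sum_{s\ge M}2(2Ls)^se^{-\kappa\binom s2}=o(1)$.

(B) For every group $G$ of size $m\ge M/2$ and every $x\in V_{2m}$, the number $\deg(x,G)$ is within $\eta m$ of $pm$ if $x\in G$, and within $\eta m$ of $qm$ otherwise. The failure probability is at most $\sum_G8Lme^{-\kappa m}=o(1)$.

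(C) For every group $G$ of size $m\ge M$, the test $\deg(x,T_G)\ge(p+q)b/2$ misjudges membership in $G$ for at most $\eta m$ identities of $V_m\setminus T_G$. Each identity is misjudged with probability at most $2L^{-4}$, so Markov's inequality and a union bound suffice.

*Correctness.* Suppose inductively that $V$ is a union of whole groups, and let $G$ be a largest one, of size $m$.

First let $m\ge M$. By (C), $\Gamma(T_G)$ differs from $G$ in at most $2\eta m$ identities. By (B), $\deg(x,\Gamma(T_G))$ is then within $3\eta m$ of $pm$ for $x\in G$, and of $qm$ for $x\in V\setminus G$. The threshold is within $2\eta m$ of $(p+q)m/2$. Since $\Delta/2>5\eta$, we get $\Gamma(\Gamma(T_G))=G$. By (B), this candidate is cohesive.

Next, let $S\subset V$ be any cohesive set of size $s\ge m$, so that $S\subset V_s$. Let $s_1$ be its largest intersection with a group, attained by $G'$. By (A),

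$$(p-\eta)s^2\le qs^2+(p-q)ss_1+\eta s^2.$$

Hence $s_1\ge(1-\Delta/6)s$. In particular $s/2\le|G'|\le s$, so (B) applies to $G'$ and to every member of $S$. Any $x\in S\setminus G'$ would have

$$\deg(x,S)\le(q+\eta+\Delta/6)s<(p-\eta)s,$$

contrary to cohesion. Thus $S\subset G'$, and since $s\ge|G'|$, we have $S=G'$.

So if $m\ge M$, the algorithm deletes one whole group of size at least $M$. If $m<M$, no cohesive set exists and the algorithm stops. Its output is $V_{M-1}$. ∎
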